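# An elementary convergence proof for discretized Euclidean MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for stochastic systems with continuous states are often learned on a finite partition of the state space. Jaeger and Larsen have shown that the resulting uncertainty about the optimal cost vanishes as the partition is refined, both for discounted cost and, under a minorization condition, for two versions of average cost. In this paper we derive their theorem, under its original assumptions, from one linear recursion for the distance between the state distributions at time $t$. The argument uses no optimality equations, fixed points or stationary distributions. The same recursion also shows that the limit is the optimal cost of the continuous model.

## 1 Introduction

Synthesis tools such as UPPAAL Stratego handle a Euclidean Markov decision process (EMDP) by grouping its states into finitely many regions. To obtain a finite MDP from a partition, one must decide which states of a region determine its costs and transitions. Jaeger and Larsen [8] leave this decision to an *adversary*. Their main result [8, Theorem 4] says that the adversary's influence on the optimal cost tends to zero with the diameter of the regions.

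Their proof treats the cost objectives separately. Discounted cost is truncated and reduced to a finite horizon theorem from [7]. Average cost is expressed through stationary distributions, which are compared using Seneta's perturbation bound [18]. Two further theorems connect the finite models to the EMDP. These involve history-dependent strategies, non-stationary adversaries, and ergodic theory on general state spaces [1].

All of these steps can be avoided by comparing each finite model directly with the EMDP at a fixed time $t$. This paper makes two contributions:

- we prove [8, Theorem 4] in full from the recursion $d_{t+1}\le \epsilon+(1-q)d_t$, together with a variance estimate for path averages;
- we identify the limit with the optimal cost of the EMDP by letting the same recursion absorb occasional disagreements between two strategies.

### Related Work

The shortest alternative proofs that we know use dynamic programming, in the tradition of Whitt [19]. The closest results are those of Saldi, Yüksel and Linder [17], Kara and Yüksel [10], and Biçer, Kara and Yüksel [2]. See also [6] for abstractions by uncertain MDPs. The final comparison of two Bellman operators is brief, but it needs preparation. One solves the optimality equations, with a modified operator for average cost, and then invokes a verification theorem to identify the solutions with optimal costs. Path averages need a strong law in addition. Of these steps we retain only the strong law, which we prove in a few lines. All we use about optimization is that uniformly close functions have close minima. Dynamic programming does yield results beyond those considered here, including weakly continuous kernels and rates of convergence to the optimum.

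The individual tools we use are known. Comparing two models under a fixed strategy is the idea of the simulation lemma [11], and is also the first step in [8]. Recursions like ours are standard for perturbed Markov chains [9, 13, 15] and aggregated ones [12]. Distributions at time $t$ are also compared in [16, 17], where average cost is then treated through invariant measures. Lusin-type approximations by piecewise constant strategies are used for diffusions in [14]. Our contribution is a combination of these tools that suffices for the whole theorem.

## 2 Euclidean MDPs

We work in the setting of [8]. Three elementary facts about measures are collected in Appendix A.

**Definition 1 (EMDP).** *An EMDP $\mathcal M=(\mathcal S,Act,T,\mathcal C)$ consists of a compact set $\mathcal S\subseteq\mathbb R^K$, a finite action set $Act$, and, for each action $a$, a Borel transition kernel $T(\cdot,a,\cdot)$ on $\mathcal S$ and a measurable cost $\mathcal C(\cdot,a):\mathcal S\to[0,c_{\max}]$.*

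By rescaling costs we assume throughout that $c_{\max}=1$.

**Definition 2 (Continuous EMDP).** *$\mathcal M$ is* continuous *if, for each $a$, the function $\mathcal C(\cdot,a)$ is continuous and $s\mapsto T(s,a,\cdot)$ is uniformly continuous in the total variation distance $d_{\rm tv}$.*

**Definition 3 (Strategy, Expected Cost).** *A* strategy *is a measurable map $\sigma:\mathcal S\to Act$. Write $P_{s,\sigma}$ and $\mathbb E^{\mathcal M}_{s,\sigma}$ for probability and expectation for the Markov chain $(s_t)$ with $s_0=s$ and kernel $T_\sigma(x,\cdot)=T(x,\sigma(x),\cdot)$. With $c_t=\mathcal C(s_t,\sigma(s_t))$, the* discounted, path-average *and* expected average *costs are*

$$\mathbb E^{\mathcal M}_{s,\sigma}[\mathcal C_\lambda]=\mathbb E^{\mathcal M}_{s,\sigma}\Big[\sum_{t\ge0}\lambda^tc_t\Big]\qquad(0<\lambda<1),\tag{1}$$

$$\mathbb E^{\mathcal M}_{s,\sigma}[\mathcal C_{p\text{-}avg}]=\mathbb E^{\mathcal M}_{s,\sigma}\Big[\limsup_{N\to\infty}\frac1N\sum_{t=0}^Nc_t\Big],\tag{2}$$

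$$\mathbb E^{\mathcal M}_{s,\sigma}[\mathcal C_{e\text{-}avg}]=\limsup_{N\to\infty}\frac1N\sum_{t=0}^N\mathbb E^{\mathcal M}_{s,\sigma}[c_t].\tag{3}$$

*For each of these objectives $\mathcal C_*$, the optimal cost is $\mathbb E^{\mathcal M}_s[\mathcal C_*]=\inf_\sigma\mathbb E^{\mathcal M}_{s,\sigma}[\mathcal C_*]$.*

In [8] the optimal cost is defined only when this infimum is attained. We do not need attainment.

**Definition 4 (Small EMDP).** *$\mathcal M$ is* small *if some measure $\xi$ with mass $q:=\xi(\mathcal S)>0$ satisfies $T(s,a,\cdot)\ge\xi$ for all $s$ and $a$.*

Since constant maps are strategies, this is equivalent to the condition of [8] that $T_\sigma(s,\cdot)\ge\xi$ for all $s$ and $\sigma$. When smallness is not assumed, we put $\xi=0$ and $q=0$.

*Example 1.* Take $\mathcal S=[0,1]$ with actions *left* and *right*, whose costs at $x$ are $x$ and $1-x$. Let $T(x,a,\cdot)$ have density $y\mapsto1+\theta(x,a)(2y-1)$, where $\theta(x,\mathit{left})=(x-1)/2$ and $\theta(x,\mathit{right})=x/2$. Then $d_{\rm tv}(T(x,a,\cdot),T(x',a,\cdot))=|x-x'|/8$, and all densities are at least $1/2$. This EMDP is therefore continuous and small, with $q=1/2$.

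Under minorization the two average costs agree. We state this for an arbitrary state space, so that it also covers the finite models of the next section.

**Theorem 1.** *Let $(x_t)$ be a Markov chain whose kernel satisfies $P(x,\cdot)\ge\xi$ for all $x$, where $\xi$ has mass $q>0$. Let $c$ be measurable with values in $[0,1]$. Then, almost surely,*

$$\limsup_{N\to\infty}\frac1N\sum_{t=0}^Nc(x_t)=\limsup_{N\to\infty}\frac1N\sum_{t=0}^N\mathbb E\,c(x_t).$$

*Proof:* We use Rajchman's subsequence argument (cf. [4, Section 5.1]). Put $Z_N=\sum_{t=0}^N(c(x_t)-\mathbb E\,c(x_t))$. By the Markov property and inequality (12) of Appendix A,

$$|\operatorname{Cov}(c(x_t),c(x_{t+n}))|=|\operatorname{Cov}(c(x_t),P^nc(x_t))|\le\operatorname{osc}(P^nc)\le(1-q)^n.$$

Hence $\mathbb E Z_N^2\le2(N+1)/q$. The series $\sum_{j\ge1}(Z_{j^2}/j^2)^2$ thus has finite expectation, so $Z_{j^2}/j^2\to0$ almost surely. For $j^2\le N<(j+1)^2$ we have $|Z_N-Z_{j^2}|\le2j$. Therefore $Z_N/N\to0$ almost surely. □

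## 3 Approximations Induced by Partitions

A *partition* $\mathcal A$ divides $\mathcal S$ into finitely many nonempty Borel sets, called *regions*. The region containing $s$ is written $[s]_{\mathcal A}$, or simply $[s]$.

**Definition 5 (Adversary, Induced MDP).** *An* adversary *$\alpha$ selects a probability distribution $\alpha(\nu,a)$ on $\nu$ for every region $\nu$ and action $a$. The set of adversaries is $A[\mathcal A]$. The MDP $\mathcal M^{\mathcal A}_\alpha$ has state space $\mathcal A$, and transitions and costs*

$$T^{\mathcal A}_\alpha(\nu,a,\nu')=\int_\nu T(x,a,\nu')\,d\alpha(\nu,a)(x),\qquad \mathcal C^{\mathcal A}_\alpha(\nu,a)=\int_\nu\mathcal C(x,a)\,d\alpha(\nu,a)(x).\tag{4}$$

The strategies of $\mathcal M^{\mathcal A}_\alpha$ are the finitely many maps $\tau:\mathcal A\to Act$. Their costs $\mathbb E^{\mathcal A}_{\nu,\tau,\alpha}[\mathcal C_*]$ are defined as in (1)–(3), and $\mathbb E^{\mathcal A}_{\nu,\alpha}[\mathcal C_*]$ is the minimum over $\tau$. Each $\tau$ also gives a strategy $\hat\tau(x)=\tau([x])$ for $\mathcal M$.

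We measure the quality of a partition by a variant of a notion from [5].

**Definition 6 (Homogeneous Partition).** *$\mathcal A$ is $\epsilon$-homogeneous if, for all actions $a$ and all $x,x'$ in a common region,*

$$d_{\rm tv}(T(x,a,\cdot),T(x',a,\cdot))\le\epsilon\quad\text{and}\quad|\mathcal C(x,a)-\mathcal C(x',a)|\le\epsilon.$$

From now on, the objective $\mathcal C_*$ falls under one of the following two cases, and $L$ is the corresponding constant:

$$L=\begin{cases}(1-\lambda)^{-2}&\text{if }\mathcal C_*=\mathcal C_\lambda,\\[2pt] 1+1/q&\text{if }\mathcal M\text{ is small and }\mathcal C_*\in\{\mathcal C_{p\text{-}avg},\mathcal C_{e\text{-}avg}\}.\end{cases}\tag{5}$$

Our basic estimate compares a strategy for the EMDP with a strategy for the finite model that usually takes the same action.

**Theorem 2.** *Let $\mathcal A$ be $\epsilon$-homogeneous and $s\in\mathcal S$. Suppose that the strategies $\sigma:\mathcal S\to Act$ and $\tau:\mathcal A\to Act$ satisfy*

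$$P_{s,\sigma}\big(\sigma(s_t)\ne\hat\tau(s_t)\big)\le\eta\qquad\text{for all }t\ge0.\tag{6}$$

*Then, for every $\alpha\in A[\mathcal A]$,*

$$\big|\mathbb E^{\mathcal M}_{s,\sigma}[\mathcal C_*]-\mathbb E^{\mathcal A}_{[s],\tau,\alpha}[\mathcal C_*]\big|\le L(\epsilon+\eta).\tag{7}$$

The proofs for this section are in Appendix B. The idea behind (7) is that each transition adds at most $\epsilon+\eta$ to the distance between the two state distributions, while the common part $\xi$ of the kernels removes a fraction $q$ of the distance accumulated so far.

**Definition 7.** *A sequence of partitions $(\mathcal A_k)$, each subdividing its predecessor, is* refining *if the largest diameter of a region of $\mathcal A_k$ tends to zero. It* approximates *$\mathbb E^{\mathcal M}_s[\mathcal C_*]$ if*

$$\Delta_k(s):=\sup_{\alpha\in A[\mathcal A_k]}\mathbb E^{\mathcal A_k}_{[s],\alpha}[\mathcal C_*]-\inf_{\alpha\in A[\mathcal A_k]}\mathbb E^{\mathcal A_k}_{[s],\alpha}[\mathcal C_*]\longrightarrow0.\tag{8}$$

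The first term in (7) does not involve the adversary. The case $\eta=0$ therefore gives the theorem of Jaeger and Larsen, with an explicit bound.

**Theorem 3 (cf. [8, Theorem 4]).** *For a continuous EMDP $\mathcal M$, every refining sequence approximates $\mathbb E^{\mathcal M}_s[\mathcal C_\lambda]$, for all $s\in\mathcal S$ and $0<\lambda<1$. When $\mathcal M$ is also small, the same holds for $\mathcal C_{p\text{-}avg}$ and $\mathcal C_{e\text{-}avg}$. In all three cases,*

$$\sup_{s\in\mathcal S}\Delta_k(s)\le2L\epsilon\qquad\text{whenever }\mathcal A_k\text{ is }\epsilon\text{-homogeneous}.\tag{9}$$

*Example 2.* (Example 1 continued.) The partition of $[0,1]$ into $n$ intervals of equal length is $1/n$-homogeneous. By (9), changing the adversary changes the optimal average cost by at most $6/n$. For discounted cost with $\lambda=1/2$ the bound is $8/n$.

Condition (8) compares the finite models only with one another. In [8], their relation to the true cost comes from separate theorems that bracket it between the values for two adversaries. We do not use or reprove those theorems. Instead, we obtain the limit from the case $\eta>0$ of Theorem 2.

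**Theorem 4.** *In each case of Theorem 3, and for every $s\in\mathcal S$,*

$$\lim_{k\to\infty}\ \sup_{\alpha\in A[\mathcal A_k]}\big|\mathbb E^{\mathcal A_k}_{[s],\alpha}[\mathcal C_*]-\mathbb E^{\mathcal M}_s[\mathcal C_*]\big|=0.\tag{10}$$

## 4 Learning in $\mathcal M^{\mathcal A}_\alpha$

A strategy learned in a finite model is eventually executed in the EMDP, and Theorem 2 also covers this transfer. Under the assumptions of Theorem 3, choose any adversaries $\alpha_k\in A[\mathcal A_k]$. Suppose that learning returns strategies $\tau_k$ that are optimal for $\mathcal M^{\mathcal A_k}_{\alpha_k}$ at $[s]$. If $\mathcal A_k$ is $\epsilon$-homogeneous, then (7) with $\sigma=\hat\tau_k$ and $\eta=0$ gives

$$\big|\mathbb E^{\mathcal M}_{s,\hat\tau_k}[\mathcal C_*]-\mathbb E^{\mathcal A_k}_{[s],\alpha_k}[\mathcal C_*]\big|\le L\epsilon.$$

By Theorem 4, the true costs of the strategies $\hat\tau_k$ converge to $\mathbb E^{\mathcal M}_s[\mathcal C_*]$. One may therefore choose whichever adversaries are easiest to simulate without losing asymptotic optimality.

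## 5 Conclusion

The approximation theorem for discretized EMDPs follows from an estimate on expected costs at a single time. The error grows at most linearly in time, which suffices for discounted cost. For small EMDPs it stays bounded, which suffices for average cost. The proofs never use that the partitions are nested.

The bound (9) is explicit and uniform in the initial state. Our proof of (10), which approximates an arbitrary measurable strategy, gives no rate. For rates under Lipschitz assumptions we refer to [2, 10, 17].

## A Mathematical Background

For a bounded measurable function $f$ and a transition kernel $P$, write $\operatorname{osc}(f)=\sup f-\inf f$ and $Pf(x)=\int f(y)P(x,dy)$.

*Total variation.* For probability measures $\mu,\mu'$, let $d_{\rm tv}(\mu,\mu')=\sup_B|\mu(B)-\mu'(B)|$, where $B$ ranges over measurable sets. Then

$$\Big|\int f\,d\mu-\int f\,d\mu'\Big|\le\operatorname{osc}(f)\,d_{\rm tv}(\mu,\mu').\tag{11}$$

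To see this, shift $f$ so that $\inf f=0$, and use $\int f\,d\mu=\int_0^{\operatorname{osc}(f)}\mu(f>r)\,dr$ for both measures.

*Minorization.* If $P(x,\cdot)\ge\xi$ for all $x$, and $\xi$ has mass $q\ge0$, then

$$\operatorname{osc}(Pf)\le(1-q)\operatorname{osc}(f).\tag{12}$$

This is Doeblin's classical estimate. The number $Pf(x)-\int f\,d\xi$ is the integral of $f$ against a nonnegative measure of mass $1-q$, so it lies between $(1-q)\inf f$ and $(1-q)\sup f$.

*Inner regularity.* If $m$ is a finite Borel measure on the compact set $\mathcal S$, then for every Borel set $B\subseteq\mathcal S$ and every $\epsilon>0$ there is a compact $G\subseteq B$ with $m(B\setminus G)<\epsilon$ [3, Theorem 1.1]. This is needed only for Theorem 4.

## B Proofs

**Proof of Theorem 2:** Put $P(\nu,\nu')=T^{\mathcal A}_\alpha(\nu,\tau(\nu),\nu')$ and $c(\nu)=\mathcal C^{\mathcal A}_\alpha(\nu,\tau(\nu))$. By (4), $P(\nu,\nu')\ge\xi(\nu')$, so (12) applies to $P$. Let $(s_t)$ be the chain with kernel $T_\sigma$ started at $s$, and $(\nu_t)$ the chain with kernel $P$ started at $[s]$. Define

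$$d_t=\sup\big\{\,|\mathbb Ef([s_t])-\mathbb Ef(\nu_t)|\ :\ f:\mathcal A\to\mathbb R,\ \operatorname{osc}(f)\le1\,\big\}.$$

For such an $f$ and for $x\in\mathcal S$, consider the two errors

$$\Big|\int f([y])\,T(x,\sigma(x),dy)-Pf([x])\Big|\qquad\text{and}\qquad\big|\mathcal C(x,\sigma(x))-c([x])\big|.\tag{13}$$

Both are at most $1$. If $\sigma(x)=\hat\tau(x)$, then both are at most $\epsilon$. Indeed, by (4), the second term in each difference is then an average of the first over states in $[x]$, with the action held fixed, so homogeneity and (11) apply. By (6), both errors therefore have expectation at most $\epsilon+\eta$ at $x=s_t$.

Using the Markov property, the first error in (13), and $\operatorname{osc}(Pf)\le1-q$, we get

$$|\mathbb Ef([s_{t+1}])-\mathbb Ef(\nu_{t+1})|\le\epsilon+\eta+|\mathbb E\,Pf([s_t])-\mathbb E\,Pf(\nu_t)|\le\epsilon+\eta+(1-q)d_t.$$

Thus

$$d_0=0,\qquad d_{t+1}\le\epsilon+\eta+(1-q)d_t.\tag{14}$$

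By induction, $d_t\le(\epsilon+\eta)t$, and also $d_t\le(\epsilon+\eta)/q$ if $q>0$. The second error in (13) now gives

$$|\mathbb E\,\mathcal C(s_t,\sigma(s_t))-\mathbb E\,c(\nu_t)|\le\epsilon+\eta+d_t.\tag{15}$$

For $\mathcal C_\lambda$, multiply (15) by $\lambda^t$ and sum, using $\sum_{t\ge0}(t+1)\lambda^t=(1-\lambda)^{-2}$. For $\mathcal C_{e\text{-}avg}$, the right side of (15) is at most $(1+1/q)(\epsilon+\eta)$ for every $t$, and this bound passes to the upper limits of the averages. Finally, when $q>0$, Theorem 1 shows that $\mathcal C_{p\text{-}avg}$ and $\mathcal C_{e\text{-}avg}$ have the same value in each of the two chains. □

**Proof of Theorem 3:** Let $\mathcal A_k$ be $\epsilon$-homogeneous. Apply Theorem 2 with $\sigma=\hat\tau$ and $\eta=0$, and minimize over $\tau:\mathcal A_k\to Act$. For every $s$ and $\alpha$ this gives

$$\Big|\mathbb E^{\mathcal A_k}_{[s],\alpha}[\mathcal C_*]-\min_\tau\mathbb E^{\mathcal M}_{s,\hat\tau}[\mathcal C_*]\Big|\le L\epsilon.\tag{16}$$

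The minimum in (16) does not depend on $\alpha$, which proves (9). Since $\mathcal S$ is compact, the costs as well as the kernels are uniformly continuous. For every $\epsilon>0$, the partition $\mathcal A_k$ is therefore $\epsilon$-homogeneous for all large $k$, and (8) follows. □

**Proof of Theorem 4:** Fix $s$ and $\epsilon>0$, and consider only $k$ so large that $\mathcal A_k$ is $\epsilon$-homogeneous. By (16), every $\alpha$ satisfies

$$\mathbb E^{\mathcal A_k}_{[s],\alpha}[\mathcal C_*]\ge\mathbb E^{\mathcal M}_s[\mathcal C_*]-L\epsilon.$$

For the upper bound, choose $\sigma$ with $\mathbb E^{\mathcal M}_{s,\sigma}[\mathcal C_*]\le\mathbb E^{\mathcal M}_s[\mathcal C_*]+\epsilon$. Let $R$ consist of one point from each region of some fixed $\epsilon$-homogeneous partition, and define the finite measure $m=\sum_{r\in R}\sum_{a\in Act}T(r,a,\cdot)$. By homogeneity,

$$T(x,a,B)\le m(B)+\epsilon\qquad\text{for all }x,\ a\text{ and Borel sets }B.\tag{17}$$

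Inner regularity provides compact sets $G_a\subseteq\sigma^{-1}(a)$ such that $D=\mathcal S\setminus\bigcup_aG_a$ has $m(D)\le\epsilon$. Adding $s$ to $G_{\sigma(s)}$, we may assume $s\notin D$. Together with (17), this gives $P_{s,\sigma}(s_t\in D)\le2\epsilon$ for all $t\ge0$.

The finitely many sets $G_a$ are compact and disjoint, so the nonempty ones have positive distance from each other. For all large $k$, no region of $\mathcal A_k$ meets two of them. Put $\tau(\nu)=a$ if $\nu$ meets $G_a$, and define $\tau$ arbitrarily on the remaining regions. Then $\hat\tau=\sigma$ outside $D$, so (6) holds with $\eta=2\epsilon$. For every $\alpha$, Theorem 2 yields

$$\mathbb E^{\mathcal A_k}_{[s],\alpha}[\mathcal C_*]\le\mathbb E^{\mathcal A_k}_{[s],\tau,\alpha}[\mathcal C_*]\le\mathbb E^{\mathcal M}_{s,\sigma}[\mathcal C_*]+3L\epsilon\le\mathbb E^{\mathcal M}_s[\mathcal C_*]+(3L+1)\epsilon.$$

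Since $\epsilon$ was arbitrary, (10) follows. □
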